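\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,booktabs,tabularx,hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tM}{\widetilde{\mathcal{M}}}
\newcommand{\tD}{\widetilde{\mathcal{D}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\title{A Short Proof of Linear Convergence\\ for Gradient Descent with Branch Information}
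\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Luo's local linear convergence theorem for enhanced branch-information-driven gradient descent (EBIGD), for the same algorithm and under the same hypotheses. The proof combines two elementary inequalities and has no case analysis. It also shows that the iterates stay near the minimizer and converge to it R-linearly, and it allows the hypotheses to be weakened. The companion assertion, that bounded iterates of the basic method (BIGD) converge, is false as stated. We give a smooth counterexample and prove instead that every cluster point is Clarke stationary.
\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}
\min_{x\in\R^n} f(x),
\end{equation}
in which a continuous function $f$ is assembled from finitely many smooth branches, and an algorithm can see which branches are active at a point. F.~Luo \cite{Luo} proposed two methods for this setting, BIGD and its enhancement EBIGD. Our main subject is the local linear convergence of EBIGD \cite[Theorem~4.1]{Luo}. We prove it in full as Theorem~\ref{thm:rate}, using only Sections~\ref{sec:prelim} and~\ref{sec:rate}.

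The other theorem of that paper \cite[Theorem~3.1]{Luo} asserts that a bounded BIGD sequence converges to a stationary point. This cannot be proved as stated, because the sequence need not converge (Appendix~\ref{app}). Section~\ref{sec:basic} proves a corrected version.

\subsection{Motivation}
An EBIGD iteration at $x$ takes the better of two steps. The first uses a convex combination $d$ of branch gradients and lowers $f$ by a multiple of $\norm d^2$. The second, called gap reduction, uses the solution $s$ of a regularized least-squares problem. The original proof shows that $s$ approximates an orthogonal projection of $x-x^*$, where $x^*$ is the minimizer. It then decides, in three cases, which step makes progress.

It is not necessary to locate $s$. The least-squares problem makes the linearized branches nearly equal at $x-s$, so each is close to any average of them. We average with the weights that define $d$. With $x^*=0$ and $f(x^*)=0$, this gives
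\[
f(x-\gamma s)\le(1-\gamma)f(x)+O(\norm x^2+\norm d^2).
\]
The regularity hypotheses enter only through the error bound $\norm x=O(f(x)+\norm d)$. The remainder is therefore $O(f(x)^2+\norm d^2)$. Its first part is negligible, and its second part is controlled by the decrease from the first step.

\subsection{Review of related works}
We know of no proof of the EBIGD theorem other than the one in \cite{Luo}. We keep two of its ideas: the argument that branch selection terminates, and the use of $(f(x^*),x-x^*)$ as a comparison point in the least-squares problem. Both are proved again below. An error bound similar to ours, with the spread of the branch values in place of $f(x)-f(x^*)$, is mentioned without proof in \cite[Section~4]{Luo} as motivation. Table~\ref{tab} compares the two proofs.

Deriving linear rates from error bounds is a standard strategy; see Z.-Q.~Luo and Tseng \cite{LT} and Drusvyatskiy and Lewis \cite{DL}. Our bound is an elementary relative of those for Karush--Kuhn--Tucker systems \cite{HG,IKS}, and its proof is the usual normalization argument. Lewis and Pirani \cite[Theorem~4.6]{LP} likewise pair a convex combination of gradients with a limiting direction. Averaging linearizations with the weights of a search direction is the aggregation device of bundle methods; Abbasov \cite[Lemma~3]{Abb} uses it for strongly convex max functions. Linear or nearly linear rates for other algorithms on max functions are proved by Han and Lewis \cite{HL}, Davis and Jiang \cite{DJ}, and Li and Cui \cite{LC}. None of these results is used in our proofs.

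For BIGD we use the principle, familiar from Wolfe's method \cite{Wolfe}, that a failed line search reveals a missing gradient. The counterexample is a discrete version of the ``Mexican hat'' of Absil, Mahony and Andrews \cite{AMA}, an idea going back to Curry \cite{Curry}. Like Gruen \cite{Gruen}, we prescribe a spiral and then fit a function to it.

\begin{table}[ht]
\centering\small
\caption{The two proofs of linear convergence}\label{tab}
\begin{tabularx}{\textwidth}{lXX}
\toprule
Ingredient & Proof in \cite{Luo} & Present proof\\
\midrule
Gap reduction & compares $s$ with a projection, when the selected branches contain a complete basis & one average, whichever branches were selected\\
Regularity & two uniform bounds on subsets of gradients, a block decomposition of Hessians, two claims & one limiting direction\\
Contraction & three cases & one substitution\\
Staying near $x^*$ & not addressed & follows from the same estimates\\
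\bottomrule
\end{tabularx}
\end{table}

\section{Piecewise-differentiable functions and their branches}\label{sec:prelim}
We recall the setting of \cite{Luo}. Let $\Theta$ be finite, and for $\theta\in\Theta$ let $f_\theta$ be a $C^1$ function on an open set $\tD_\theta\subseteq\R^n$. The \emph{feasible} and \emph{active} branches at $x$ are
\[
\tM(x)=\{\theta:x\in\tD_\theta\},\qquad \cM(x)=\{\theta\in\tM(x):f_\theta(x)=f(x)\}.
\]

\begin{definition}\label{def:pw}
A continuous function $f:\R^n\to\R$ is \emph{piecewise-differentiable} with these branches if, for every $x$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\cM(x)$ is nonempty, and $\cM(y)\subseteq\cM(x)$ for all $y$ near $x$;
\item for each $\theta\in\cM(x)$, every neighborhood of $x$ contains a nonempty open set on which $\theta$ is the only active branch;
\item if $\nabla f(x)$ exists, it equals $\nabla f_\theta(x)$ for all $\theta\in\cM(x)$.
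\end{enumerate}
It is \emph{encodable} if the active branches and their gradients are available to the algorithm.
\end{definition}

The Clarke differential $\partial f(x)$ is the convex hull of the limits of gradients of $f$ at points tending to $x$, and $x$ is \emph{stationary} if $0\in\partial f(x)$. By (b), $\partial f(x)$ contains $\nabla f_\theta(x)$ for every $\theta\in\cM(x)$.

\begin{assumption}
Throughout, $f$ is encodable and every $\nabla f_\theta$ is $L$-Lipschitz, with $L>0$.
\end{assumption}
Thus, whenever the segment $[x,y]$ lies in $\tD_\theta$,
\begin{equation}\label{eq:taylor}
|f_\theta(y)-f_\theta(x)-\inner{\nabla f_\theta(x)}{y-x}|\le\tfrac L2\norm{y-x}^2.
\end{equation}
The \emph{joint gradient} of a nonempty set $\cC\subseteq\tM(x)$ at $x$ is the shortest vector in $\conv\{\nabla f_\theta(x):\theta\in\cC\}$. Both algorithms fix $\rho_0\in(0,1)$ and use the descent test
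\begin{equation}\label{eq:test}
f(x-\alpha d)\le f(x)-\rho_0\alpha\norm d^2.
\end{equation}
The following facts are standard.

\begin{proposition}\label{prop:descent}
The shortest vector $d$ of a compact convex set $P$ satisfies $\inner vd\ge\norm d^2$ for all $v\in P$. If $d$ is the joint gradient of $\cC$ at $x$ and $0<\alpha\le2(1-\rho_0)/L$, then
\[
f_\theta(x-\alpha d)\le f_\theta(x)-\rho_0\alpha\norm d^2
\]
for every $\theta\in\cC$ with $[x,x-\alpha d]\subseteq\tD_\theta$.
\end{proposition}
\begin{proof}
The derivative of $\tau\mapsto\norm{d+\tau(v-d)}^2$ at $0$ is nonnegative, which is the first statement. For the second, take $v=\nabla f_\theta(x)$ and apply \eqref{eq:taylor}.
\end{proof}

\section{The basic method and its cluster points}\label{sec:basic}
For each branch $\theta$ it has met, BIGD stores one \emph{representative} point $z_\theta$ at which $\theta$ is active. Algorithm~\ref{alg:basic} restates the method.\footnote{We select branches by the distance to their representatives, as do the description and the proof in \cite[Section~3]{Luo}. The pseudocode there selects all branches active at the chosen points, which can include a branch whose representative was not chosen. Theorem~\ref{thm:cluster} concerns the rule stated here. The counterexample has one branch and applies to both rules.}

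\begin{algorithm}[ht]
\caption{Iteration $k$ of BIGD, with parameters $r_0,\alpha_{\max}>0$ and $\rho_0,\mu\in(0,1)$}\label{alg:basic}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Set $z_\theta=x_k$ for all $\theta\in\cM(x_k)$. Stop if the joint gradient of $\cM(x_k)$ at $x_k$ is zero. Write $z_\theta^k$ for the representatives at this moment, and list the distinct ones within distance $r_0$ of $x_k$, nearest first.
\item For each nonempty initial segment of the list, let $\cT$ be the set of branches represented in it, $r$ its largest distance from $x_k$, and $d$ the shortest vector in $\conv\{\nabla f_\theta(z^k_\theta):\theta\in\cT\}$. If $d\ne0$, try the points
\[
y=x_k-\alpha d,\qquad \alpha=\mu^t\min\{\alpha_{\max},r_0/\norm d\},\qquad t=0,1,\dots,
\]
until one passes \eqref{eq:test} or has $\alpha\norm d\le r$. After each trial, for each $\theta\in\cM(y)$, set $z_\theta=y$ if $y$ passed, if $\theta$ is new, or if $y$ is closer to $x_k$ than $z_\theta$ is.
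\item Let $x_{k+1}$ be a successful trial point of least objective value.
\end{enumerate}
\end{algorithm}

The first segment has $\cT=\cM(x_k)$ and $r=0$. Its search succeeds by Definition~\ref{def:pw}(a) and Proposition~\ref{prop:descent}, so the iteration is well defined. Put
\[
D_k(\theta)=\norm{z_\theta^k-x_k},\qquad e_k=\sqrt{\alpha_{\max}\,(f(x_k)-f(x_{k+1}))/\rho_0},
\]
with $D_k(\theta)=\infty$ if $\theta$ has not been met. The next lemma says that a branch seen near one iterate is still represented near the next.

\begin{lemma}\label{lem:memory}
Every successful trial point of iteration $k$ lies within $e_k$ of $x_k$. If $y=z^k_\theta$, or if $y$ is a trial point of iteration $k$ with $\theta\in\cM(y)$, then $D_{k+1}(\theta)\le\norm{y-x_k}+2e_k$.
\end{lemma}
\begin{proof}
A successful trial has $\rho_0\alpha\norm d^2\le f(x_k)-f(x_{k+1})$, so $\norm{\alpha d}\le e_k$. Once $y$ has been processed, $\norm{z_\theta-x_k}\le\norm{y-x_k}$. Each later update, up to the definition of $z_\theta^{k+1}$, either reduces this distance or moves $z_\theta$ to a successful trial point. Finally, $\norm{x_{k+1}-x_k}\le e_k$.
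\end{proof}

\begin{theorem}\label{thm:cluster}
If Algorithm~\ref{alg:basic} generates a bounded infinite sequence, then every cluster point is stationary. If some cluster point is an isolated stationary point, the whole sequence converges to it.
\end{theorem}
\begin{proof}
The values $f(x_k)$ decrease and are bounded, so $e_k\to0$. Let $\bar x$ be a cluster point. Choose a maximal set $S\subseteq\Theta$ for which there is an infinite index set $N$ with
\begin{equation}\label{eq:S}
x_k\to\bar x\quad\text{and}\quad D_k(\theta)\to0\ \text{ for all }\theta\in S\qquad(k\in N).
\end{equation}
By maximality, $\liminf_{k\in N}D_k(\theta)>0$ for $\theta\notin S$. Since $\min_\theta D_k(\theta)=0$, the set $S$ is nonempty. For large $k\in N$ it is therefore one of the sets $\cT$ in Step~2, with a radius $r_k\to0$ and a direction $d_k$. Definition~\ref{def:pw}(a) gives $S\subseteq\cM(\bar x)$. After thinning $N$, we have $d_k\to\bar d\in\partial f(\bar x)$, and Proposition~\ref{prop:descent} gives
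\begin{equation}\label{eq:slope}
\inner{\nabla f_\theta(\bar x)}{\bar d}\ge\norm{\bar d}^2\qquad(\theta\in S).
\end{equation}

Suppose that $\bar d\ne0$. For fixed $t$, the $t$-th point $y_{k,t}$ of the search along $-d_k$ tends to $y_t=\bar x-\alpha_t\bar d$, where $\alpha_t=\mu^t\min\{\alpha_{\max},r_0/\norm{\bar d}\}$. Thus $\norm{y_{k,t}-x_k}>\max\{e_k,r_k\}$ for large $k\in N$. By Lemma~\ref{lem:memory}, the search reaches $y_{k,t}$ and fails there. In the limit,
\[
f(y_t)\ge f(\bar x)-\rho_0\alpha_t\norm{\bar d}^2.
\]
For large $t$, the right side exceeds $f_\theta(y_t)$ for all $\theta\in S$, by \eqref{eq:slope} and $\rho_0<1$. Then no branch of $S$ is active at $y_t$, and hence none is active at $y_{k,t}$ for large $k\in N$.

For each large $t$ choose such an index $k_t$, increasing with $t$. Some $\theta'\notin S$ is active at infinitely many of the trial points $y_{k_t,t}$, and $\norm{y_{k_t,t}-x_{k_t}}\le\mu^tr_0\to0$. By Lemma~\ref{lem:memory}, $S\cup\{\theta'\}$ satisfies \eqref{eq:S} along the corresponding indices $k_t+1$. This contradicts maximality, so $0=\bar d\in\partial f(\bar x)$.

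The last assertion follows by a classical argument. If $\bar x$ is isolated, then for each small $\eta>0$ the shell $\eta\le\norm{x-\bar x}\le2\eta$ contains only finitely many iterates. Since the steps tend to zero, the sequence eventually stays within $\eta$ of $\bar x$.
\end{proof}

\section{The enhanced method and its rate of convergence}\label{sec:rate}
Let $x^*$ be a local minimizer of $f$. As in \cite[Section~4]{Luo}, the branches are now twice differentiable, and the algorithm can test membership in $\tM(x)$. Write
\[
I=\cM(x^*),\qquad g_i=\nabla f_i(x^*),\qquad H_i=\nabla^2f_i(x^*),\qquad V_\cC=\operatorname{span}\{g_i:i\in\cC\}.
\]

\begin{definition}
The function $f$ is \emph{locally-max-representable} if $f(x)=\max_{\theta\in\tM(x)}f_\theta(x)$ for all $x$ near $x^*$.
\end{definition}

\begin{definition}\label{def:reg}
A \emph{complete basis} is a minimal set $\cB\subseteq I$ with $0\in\conv\{g_i:i\in\cB\}$.
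\begin{enumerate}[label=(\alph*),nosep]
\item \emph{Dimension consistency} means that $V_\cB=V_I$ for some complete basis $\cB$.
\item The \emph{complementary positive-definite condition} means that $u^\top H_iu>0$ whenever $\cC\subseteq I$ contains a complete basis, $i\in\cC$, and $0\ne u\in V_\cC^\perp$.
\end{enumerate}
\end{definition}

Algorithm~\ref{alg:enh} restates EBIGD. The formulation in \cite{Luo} discards $x-\gamma s$ when it increases $f$, which does not affect Step~3.

\begin{algorithm}[ht]
\caption{An iteration $x\mapsto x^+$ of EBIGD, with parameters $\rho_0,\alpha,\gamma\in(0,1)$}\label{alg:enh}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{Branch selection.} Start with $\cC=\{\theta\}$ for some $\theta\in\cM(x)$. In each round, compute the joint gradient $d$ of $\cC$ at $x$; if $d\neq0$, pick $j\in\cM(x-\alpha d)$ and add it to $\cC$ provided $j\in\tM(x)$. Stop when the last computed $d$ passes \eqref{eq:test}.
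\item \emph{Gap reduction.} Let $(z,s)$ solve
\begin{equation}\label{eq:gap}
\min_{z\in\R,\ s\in\R^n}\ \sum_{i\in\cC}\big(z+\inner{\nabla f_i(x)}s-f_i(x)\big)^2+\norm s^4.
\end{equation}
If no branch of $\cC$ is active at $x-\gamma s$, add one that is active there and repeat this step.
\item Let $x^+$ be whichever of $x-\alpha d$ and $x-\gamma s$ has the smaller value of $f$.
\end{enumerate}
\end{algorithm}

Assume that $f$ is locally-max-representable, and translate so that $x^*=0$ and $f(x^*)=0$. Choose $R,G>0$ such that, for all $y$ in the open ball $\B=\B(0,R)$,
\[
\cM(y)\subseteq I\subseteq\tM(y),\qquad f(y)=\max_{i\in I}f_i(y)\ge0,\qquad \max_{i\in I}\norm{\nabla f_i(y)}\le G.
\]
Set $K=(1+|I|L^2/4)^{1/4}\ge1$, and fix $\alpha\in(0,1)$ with
\begin{equation}\label{eq:alpha}
\alpha\le\min\{R/(2G),\ 2(1-\rho_0)/L\}.
\end{equation}
The first lemma describes one iteration. It uses neither condition of Definition~\ref{def:reg}.

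\begin{lemma}\label{lem:step}
There is $c>0$ with the following property. If $\norm x<R/(1+K)$, then both loops of Algorithm~\ref{alg:enh} stop within $|I|$ rounds, with $\cC\subseteq I$, $\norm s\le K\norm x$, $x^+\in\B$, and
\begin{equation}\label{eq:step}
f(x-\gamma s)\le(1-\gamma)f(x)+c\,(\norm x^2+\norm d^2).
\end{equation}
\end{lemma}
\begin{proof}
While $\cC\subseteq I$, we have $\alpha\norm d\le R/2$, so $x-\alpha d\in\B$ and the branch $j$ picked in Step~1 lies in $I$. If $j$ was already in $\cC$, then \eqref{eq:test} holds by Proposition~\ref{prop:descent} and $f_j(x)\le f(x)$. Thus every failed round enlarges $\cC$ within $I$.

For Step~2, let $\ell_i(y)=f_i(x)+\inner{\nabla f_i(x)}{y-x}$. Since $f_i(0)=0$, inequality \eqref{eq:taylor} gives $|\ell_i(0)|\le\frac L2\norm x^2$. The objective in \eqref{eq:gap} is $\sum_{i\in\cC}(z-\ell_i(x-s))^2+\norm s^4$. It is coercive, and its value at $(z,s)=(0,x)$ is at most $K^4\norm x^4$. Every minimizer therefore satisfies
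\begin{equation}\label{eq:level}
\norm s\le K\norm x,\qquad |z-\ell_i(x-s)|\le K^2\norm x^2\quad(i\in\cC).
\end{equation}
In particular $x-\gamma s\in\B$, so each repetition of Step~2 also enlarges $\cC$ within $I$.

At the end, some $j\in\cC$ is active at $x-\gamma s$. Since $\cC$ has only grown, $d=\sum_{i\in\cC}\lambda_i\nabla f_i(x)$ for some convex weights $\lambda_i$. Averaging \eqref{eq:level} with these weights gives
\begin{align*}
\ell_j(x-s)&\le\sum_{i\in\cC}\lambda_i\ell_i(x-s)+2K^2\norm x^2
=\sum_{i\in\cC}\lambda_i\ell_i(0)+\inner d{x-s}+2K^2\norm x^2\\
&\le(1+K)\norm d\,\norm x+\big(\tfrac L2+2K^2\big)\norm x^2.
\end{align*}
Because $\ell_j$ is affine, \eqref{eq:taylor} also gives
\[
f(x-\gamma s)=f_j(x-\gamma s)\le(1-\gamma)f_j(x)+\gamma\,\ell_j(x-s)+\tfrac L2K^2\norm x^2.
\]
These two inequalities and $f_j(x)\le f(x)$ imply \eqref{eq:step}, with $c$ depending only on $K$ and $L$.
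\end{proof}

The second lemma is the error bound. It does not involve the algorithm.

\begin{lemma}\label{lem:eb}
Under the two conditions of Definition~\ref{def:reg}, there are $\kappa,\epsilon>0$ such that
\[
\norm x\le\kappa\,(f(x)+\norm d)\qquad\text{whenever }\norm x<\epsilon\text{ and }d\in\conv\{\nabla f_i(x):i\in I\}.
\]
\end{lemma}
\begin{proof}
Otherwise there are nonzero $y_k\to0$ and convex combinations $d_k=\sum_{i\in I}\lambda_i^k\nabla f_i(y_k)$ such that $f(y_k)$ and $\norm{d_k}$ are both $o(\norm{y_k})$. Pass to a subsequence with $y_k/\norm{y_k}\to u$ and $\lambda^k\to\lambda$. Dividing $f_i(y_k)\le f(y_k)$ by $\norm{y_k}$ gives $\inner{g_i}u\le0$ for all $i\in I$.

Take a complete basis $\cB$ with $V_\cB=V_I$. By minimality, $0$ is a combination of $\{g_i:i\in\cB\}$ with strictly positive weights. Hence $\inner{g_i}u=0$ for all $i\in\cB$, and so $u\in V_I^\perp$. Since $\nabla f_i(y_k)=g_i+H_iy_k+o(\norm{y_k})$,
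\[
0=\lim_{k\to\infty}\frac{\inner{d_k}u}{\norm{y_k}}=\sum_{i\in I}\lambda_i\,u^\top H_iu.
\]
The right side is positive by Definition~\ref{def:reg}(b) with $\cC=I$, a contradiction.
\end{proof}

\begin{theorem}[local linear convergence]\label{thm:rate}
Let $f$ be locally-max-representable near a local minimizer $x^*$ at which dimension consistency and the complementary positive-definite condition hold. Let $\rho_0,\alpha,\gamma\in(0,1)$, with $\alpha$ satisfying \eqref{eq:alpha}. Then there are a neighborhood $U$ of $x^*$ and constants $q\in(0,1)$ and $b>0$ such that every run of EBIGD started in $U$ is well defined, stays in $U$, and satisfies
\[
f(x_{k+1})-f(x^*)\le q\,\big(f(x_k)-f(x^*)\big),\qquad
\norm{x_{k+1}-x^*}^2\le b\,\big(f(x_k)-f(x^*)\big).
\]
Thus the values converge Q-linearly and the iterates converge R-linearly.
\end{theorem}
\begin{proof}
Keep the normalization above and put $a=(2\kappa^2+1)/(\rho_0\alpha)$. Decrease $\epsilon$ so that $\epsilon\le R/(1+K)$ and $f\le\min\{1,\gamma/(2ac)\}$ on $\B(0,\epsilon)$. Let $\norm x<\epsilon$ and $\delta=f(x)-f(x^+)$. By \eqref{eq:test} and Step~3, $\rho_0\alpha\norm d^2\le\delta$. Lemma~\ref{lem:eb} then gives
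\begin{equation}\label{eq:rem}
\norm x^2+\norm d^2\le a\,(f(x)^2+\delta).
\end{equation}
Substitute this in \eqref{eq:step} and use $f(x^+)\le f(x-\gamma s)$:
\[
\gamma f(x)\le\delta+ac\,(f(x)^2+\delta)\le(1+ac)\,\delta+\tfrac\gamma2f(x).
\]
Hence $f(x^+)\le qf(x)$ with $q=1-\gamma/(2+2ac)$.

Next, $\norm{x^+}\le(1+K)\norm x+\norm d$. Since $\delta\le f(x)\le1$, inequality \eqref{eq:rem} gives $\norm{x^+}^2\le bf(x)$ with $b=4a(1+K)^2$. The iteration therefore maps $U=\{x:\norm x<\epsilon,\ bf(x)<\epsilon^2\}$ into itself, and both estimates hold at every step.
\end{proof}

The same argument works under weaker hypotheses.

\begin{corollary}
In Theorem~\ref{thm:rate}, the conditions of Definition~\ref{def:reg} can be replaced by the following:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $0$ is a strictly positive combination of some of the $g_i$ that together span $V_I$;
\item $\sum_{i\in I}\lambda_iH_i$ is positive definite on $V_I^\perp$ for all convex weights $\lambda$ with $\sum_{i\in I}\lambda_ig_i=0$.
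\end{enumerate}
\end{corollary}
\begin{proof}
The conditions were used only in Lemma~\ref{lem:eb}. There, (a) suffices to give $u\in V_I^\perp$. Also, $d_k\to0$ gives $\sum_i\lambda_ig_i=0$, so (b) yields the contradiction.
\end{proof}

For example, the corollary covers $f(x)=\norm x_\infty$ with $n\ge2$. Dimension consistency fails for this function, because each complete basis is a pair of opposite branches.

\section{Conclusion}
The linear rate of EBIGD follows from an averaged estimate for gap reduction and an error bound. The proof never needs to know which step was chosen, or whether the selected branches contain a complete basis. For BIGD, boundedness guarantees stationary cluster points, while convergence of the whole sequence requires a further hypothesis.

\appendix
\section{A bounded BIGD sequence without a limit}\label{app}
Claim~3 in the proof of \cite[Theorem~3.1]{Luo} rules out jumps between two distinct cluster points. It does not rule out travel between them by many short steps, and this can occur.

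\begin{proposition}
For any parameters of Algorithm~\ref{alg:basic}, there are a compactly supported $C^\infty$ function $f:\R^2\to\R$, regarded as a single branch, and a bounded run whose cluster points form the unit circle.
\end{proposition}
\begin{proof}
For $t>1$, define
\begin{gather*}
p(t)=\Big(1+\frac1{\log t}\Big)(\cos\log t,\ \sin\log t),\qquad v(t)=\frac{p(t)-p(t+1)}{\alpha_{\max}},\\
F(t)=-\int_t^\infty\inner{v(\tau)}{p'(\tau)}\,d\tau.
\end{gather*}
For each $m\ge0$, as $t\to\infty$, we have $p^{(m)}=O(t^{-m})$, and hence $v^{(m)}$ and $F^{(m)}$ are $O(t^{-m-1})$. Set $h(x)=0$ for $\norm x\le1$. For $\norm x>1$, set
\[
h(x)=F(t)+\inner{v(t)}{x-p(t)},\qquad t=t(x)=\exp\frac1{\norm x-1}.
\]
As $\norm x\downarrow1$, the derivatives of $t(x)$ of order $m$ are $O(t\log^{2m}t)$. By the chain rule, those of $h$ are $O(t^{-1}\log^{2m}t)$. They vanish faster than every power of $\norm x-1=1/\log t$, so $h$ is $C^\infty$ and all its derivatives vanish on the unit circle. Let $f$ be $h$ times a smooth compactly supported function equal to $1$ on $\B(0,2)$.

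Since $F'=\inner v{p'}$, we have $\nabla h(x)=v(t)+\inner{v'(t)}{x-p(t)}\nabla t(x)$. Also $t(p(\tau))=\tau$. For large $\tau$ it follows that $\nabla f(p(\tau))=v(\tau)\ne0$, and so
\[
p(\tau)-\alpha_{\max}\nabla f(p(\tau))=p(\tau+1).
\]
For all large $\tau$, this step has length at most $r_0$, and $\norm{\nabla^2f}\le2(1-\rho_0)/\alpha_{\max}$ along it. It is therefore the first trial of the only line search, and it passes \eqref{eq:test}. Starting from $p(\tau_0)$ with $\tau_0$ large gives $x_k=p(\tau_0+k)$. The radii tend to $1$, while the angles $\log(\tau_0+k)$ tend to infinity with increments tending to zero. The cluster points are thus exactly the points of the unit circle.
\end{proof}

\end{document}
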